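# What Logistic Regression Computes Under Separation, with Consequences for Covariate Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardization with a logistic working model is a recommended way to adjust for covariates in trials with binary outcomes. In small or rare-event trials the data may be separated. The maximum likelihood estimate then does not exist, and the analysis rests on whatever iteratively reweighted least squares (IRLS) had reached when it stopped. We determine the limit of this computation.

Consider any separated data set with a full-rank design, and IRLS in exact arithmetic, with or without step halving. Suppose the deviance approaches its infimum, which is automatic under a sufficient-decrease rule. We prove that the $t$-th iterate equals $tv+b$ up to an exponentially small error. For almost every such starting value, $v$ is a vertex of an explicit polyhedron, and every vertex arises from an open set of starting values.

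This gives a necessary and sufficient condition for a limiting prediction to be the same for almost all starting values. It also shows that the standardized estimate and its leave-one-out variance have limits when every fit meets these conditions. The limits need not be determined by the data. On an explicit data set, two standard starting values give significant treatment effects of opposite signs.

## 1 Introduction

Standardization estimates a marginal risk difference by fitting a logistic regression and averaging its predictions under each treatment. In a randomized trial it is consistent even if the regression is misspecified (Rosenblum and van der Laan, 2010), and it appears in regulatory guidance (FDA, 2023). Its standard errors can be too small when events are few. Lee et al. (2026) therefore proposed an influence function-based leave-one-out (IF-LOO) variance estimator. In their simulations it covers about as well as the bootstrap. They prefer it for two reasons: bootstrap samples can be separated, and a deterministic formula lets two independent programmers match each other's results exactly.

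Both reasons depend on what a logistic fit does under separation, since the full sample and the leave-one-out samples can be separated too. The likelihood then has no maximizer (Albert and Anderson, 1984), and software packages are known to report different coefficients (Mansournia et al., 2018). The fitted probabilities of the *observed* participants still converge along every likelihood-maximizing sequence (Geyer, 2009; Eck and Geyer, 2021). But standardization predicts under the treatment that was not received, and IF-LOO predicts for a participant who was left out. The likelihood need not determine those predictions, in which case the algorithm does.

Recent work on standardization in small trials compares procedures or modifies the fit (Zhang et al., 2025; Alene et al., 2026; Schnuerch et al., 2026; Zhao et al., 2026). The question of which solution an algorithm selects has been studied mainly in machine learning. Gradient descent with a small enough step size selects the maximum-margin direction from any starting value (Soudry et al., 2018). Ji and Telgarsky (2019) treat quasi-complete separation, and Gunasekar et al. (2018) treat other first-order methods. Statistical software uses IRLS, which is Newton's method, and these results do not apply to it. Kerekes et al. (2021) point out that invariance to linear reparametrization is incompatible with a norm-based margin. The continuous-time Newton flow resembles the exponential penalty path of a linear program, analyzed by Cominetti and San Martín (1994), but discrete Newton steps do not follow that path. We know of no description of the IRLS limit for general separated data.

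In this paper we give one. It covers complete and quasi-complete separation and needs no general-position assumption, so binary covariates and ties are allowed. The answer differs from the one for gradient descent: IRLS typically selects a vertex of a polyhedron, and the starting value decides which.

Section 2 describes the estimators and the algorithm and states the main result. Section 3 applies it to two hypothetical trials, and Section 4 discusses implications and limitations. Proofs are in the appendices.

## 2 Methods

A trial has $n$ participants with baseline covariates $\mathbf X_i$, treatment $A_i\in\{0,1\}$ assigned with known probability $\pi_0$, and outcome $Y_i\in\{0,1\}$. Throughout this section the data are fixed and arbitrary.

### 2.1 Standardized Estimator and IF-LOO Variance

The working model is $\mu_\beta(a,\mathbf X)=\operatorname{expit}\{x(a,\mathbf X)^\top\beta\}$, with design vector $x(a,\mathbf X)\in\mathbb R^d$. Let $\widehat\mu$ be the fit to all the data and $\widehat\mu_{-i}$ the fit without participant $i$. The standardized estimator and the IF-LOO variance are

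$$
\widehat\theta=\frac1n\sum_{i=1}^n\{\widehat\mu(1,\mathbf X_i)-\widehat\mu(0,\mathbf X_i)\},\qquad
\widehat\sigma^2_{\text{IF-LOO}}=\frac1{n^2}\sum_{i=1}^n\widehat\varphi_i^{\,2},
$$

where

$$
\widehat\varphi_i=\Big(\frac{A_i}{\pi_0}-\frac{1-A_i}{1-\pi_0}\Big)\{Y_i-\widehat\mu_{-i}(A_i,\mathbf X_i)\}+\widehat\mu_{-i}(1,\mathbf X_i)-\widehat\mu_{-i}(0,\mathbf X_i)-\widehat\theta .
$$

The Wald statistic is $\widehat\theta/\widehat\sigma_{\text{IF-LOO}}$.

### 2.2 Separation and the Fitting Algorithm

Put $z_i=(2Y_i-1)\,x(A_i,\mathbf X_i)$, and assume that these vectors span $\mathbb R^d$. The negative log-likelihood is

$$
L(\beta)=\sum_{i=1}^n\log\big(1+e^{-z_i^\top\beta}\big),\qquad L^*=\inf_\beta L(\beta).
$$

Let $S$ be the set of participants $j$ for whom some $v$ satisfies $z_j^\top v>0$ and $z_i^\top v\ge0$ for all $i$. The data are *separated* if $S$ is nonempty, and *completely separated* if $S$ contains everyone. Define

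$$
V_0=\operatorname{span}\{z_i:i\notin S\},\qquad
\mathcal P=\{v:\ z_i^\top v=0\text{ for }i\notin S,\ \ z_j^\top v\ge1\text{ for }j\in S\}.
$$

Summing and rescaling the vectors in the definition of $S$ shows that $\mathcal P$ is nonempty. It contains no line, so it has at least one vertex. A point $v\in\mathcal P$ is a vertex exactly when $\{z_i:z_i^\top v\le1\}$ spans $\mathbb R^d$.

From a starting value $\beta_0$, IRLS computes

$$
\beta_{t+1}=\beta_t+\alpha_t\Delta(\beta_t),\qquad \Delta=-(\nabla^2L)^{-1}\nabla L .
$$

We allow either of two step rules.

- *Plain IRLS:* $\alpha_t=1$.
- *Step halving:* for a fixed $\kappa\in[0,1/4]$, $\alpha_t$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $L(\beta_t+\alpha\Delta)\le L(\beta_t)+\kappa\alpha\nabla L(\beta_t)^\top\Delta$.

With $\kappa=0$, the step is halved whenever the deviance would increase, as in Marschner (2011). We call a run *successful* if $L(\beta_t)\to L^*$.

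> **Example 1 (Main terms model).** Let $x(a,\mathbf X)=(1,a,\mathbf X^\top)^\top$. Suppose the control arm has no events, while the regression of $Y$ on $(1,\mathbf X)$ in the treated arm has a unique finite maximum likelihood estimate. Then $S$ is the control arm, $V_0$ is a hyperplane, and $\mathcal P$ is a ray with vertex $(-1,1,\mathbf 0^\top)^\top$.

### 2.3 Main Result: The Limit of IRLS Under Separation

**Theorem 1.** *Suppose the data are separated, the $z_i$ span $\mathbb R^d$, and IRLS is run in exact arithmetic with one of the step rules above.*

*(a) Under step halving with $\kappa>0$, every run is successful.*

*(b) Every successful run eventually takes only full steps. For such a run there are $v\in\mathcal P$, $b\in\mathbb R^d$ and $c,C>0$ such that*

$$
\beta_t=tv+b+O(e^{-ct}),\qquad L(\beta_t)-L^*\sim Ce^{-t}.
$$

*The direction $v$ belongs to a finite set that depends only on the data.*

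*(c) The starting values of successful runs whose direction is not a vertex of $\mathcal P$ have Lebesgue measure zero.*

*(d) For every vertex $v$ of $\mathcal P$, a nonempty open set of starting values gives successful runs with direction $v$.*

The proof is in Appendix A. To see why vertices appear, note that a late IRLS step is nearly a weighted least squares regression of the constant $1$ on the $z_j$, $j\in S$, with weights $e^{-z_j^\top\beta_t}$. The weights become very unequal, so the step fits the most heavily weighted observations almost exactly. If those observations define a vertex, all other weights decay faster and the same step repeats. The work lies in ruling out endless switching between such regimes, and in showing that every other limit is unstable.

**Corollary 1.** *In the setting of Theorem 1, let $x\in\mathbb R^d$. Along a successful run, $\operatorname{expit}(x^\top\beta_t)$ converges to $1$, $0$ or $\operatorname{expit}(x^\top b)$, according as $x^\top v$ is positive, negative or zero. The limit is the same for almost all starting values of successful runs if and only if either $x\in V_0$, or $x^\top v$ has the same strict sign at every vertex of $\mathcal P$.*

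On unseparated data a successful run converges to the maximum likelihood estimate. Hence $\widehat\theta$ and $\widehat\sigma^2_{\text{IF-LOO}}$ have limits whenever all $n+1$ designs have full rank and all $n+1$ runs are successful. From now on, these symbols denote the limits.

It is tempting to save time by starting each leave-one-out fit at the full-data fit. Without separation this changes nothing. With separation, it lets the held-out outcome back into the fit.

**Corollary 2.** *In the setting of Theorem 1, suppose the separation is complete and the full-data run is successful, with a vertex $v$ as its direction. Start every leave-one-out run at the full-data iterate $\beta_T$. If $T$ is large enough, all but at most $d$ of these runs are successful with direction $v$, and their held-out residuals converge to zero.*

> **Example 1 (Main terms model, cont.).** With an event-free control arm as above, the intercept falls by about one per iteration and the treatment coefficient rises by about one. Every $x$ either lies in $V_0$ or has $x^\top v\ne0$. So no limiting prediction of this fit depends on the starting value.
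>
> Suppose instead that there is one covariate, and that in each arm both outcomes occur, with every event above every non-event. If the gaps between events and non-events have different widths in the two arms, $\mathcal P$ has two vertices. Both cut the narrower gap at its midpoint. One cuts the wider gap toward its lower end, and the other toward its upper end.

## 3 Two Hypothetical Trials

### 3.1 Setup

We now ask whether the choice of vertex can change a trial's conclusion. Both examples have $\pi_0=1/2$, and the results are proved rather than simulated.

The first trial is the fixed data set in Table 1, analyzed with the main terms model. Its covariate is deliberately very imbalanced, so that the iterations can be followed by hand. We compare two standard starting values: the zero vector and the intercept-only fit.

**Table 1.** Data for the first trial ($n=200$).

| Group | $A$ | $X$ | $Y$ | Participants |
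|---|---|---|---|---|
| 1 | 0 | 1 | 1 | 5 |
| 2 | 0 | −1 | 0 | 95 |
| 3 | 1 | 3 | 1 | 51 |
| 4 | 1 | −3 | 0 | 49 |

The second trial is properly randomized, has no treatment effect, and has a very strongly prognostic covariate. Participants are independent. Each has a stratum $G$ uniform on $\{1,\dots,K\}$, a score $U$ uniform on $(-1,1)$, and a fair coin $A$, all mutually independent. The outcome satisfies

$$
\mathbb P(Y=1\mid G,U,A)=\operatorname{expit}(n^2U).
$$

The working model $\operatorname{expit}(a_G+s_GU+\tau A)$ is correctly specified and has $2K+1$ parameters.

### 3.2 Results

**Proposition 1.** *For the data in Table 1, use either step rule and suppose all runs are successful, as they are when $\kappa>0$.*

*(a) If every fit starts at zero, then $\widehat\theta=-0.025$ and the Wald statistic is $-5/\sqrt{4.875}\approx-2.26$.*

*(b) If the full-data fit starts at the intercept-only fit, then $\widehat\theta=0.475$ and the Wald statistic exceeds $4.5$.*

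Thus two programmers who use the same data, model and algorithm can report significant effects of opposite signs. Tightening the convergence tolerance does not reconcile them.

The next result shows that such ambiguity can be typical under randomization, even as the number of events per parameter tends to infinity.

**Proposition 2.** *In the second trial, let $K\to\infty$ with $K\log K=o(n)$, and fix $M>0$ and a step rule. With probability tending to one, there are two nonempty open sets of starting values for the full-data fit with the following property. The Wald statistic exceeds $M$ on the first set and is below $-M$ on the second, whichever successful runs are used for the leave-one-out fits.*

The two sets depend on the data. Proposition 2 therefore measures how much an analysis plan leaves undetermined if it omits the starting value. It does not give the type-I error of any particular default.

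## 4 Discussion

When the maximum likelihood estimate exists, the fitting algorithm is an implementation detail. Under separation it can become part of the definition of the estimator. Theorem 1 shows that this definition has a well-defined limit: a successful run produces convergent predictions even though its coefficients diverge. In particular, a separated bootstrap sample with a full-rank design need not be discarded for lack of an estimate.

A variance formula without random sampling is nevertheless not enough for exact reproducibility. An analysis plan that uses unpenalized standardization should also state the starting value and the step rule. By Corollary 2, the starting value of a leave-one-out fit should not use the omitted participant. Alternatively, pseudo-observations can make the maximizer finite and unique (Clogg et al., 1991). Modifying the likelihood changes the estimator, however, and Zhang et al. (2025) show that Firth's modification can bias it. None of this contradicts the consistency theorem of Lee et al. (2026), which concerns a fixed distribution with a unique population maximizer.

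Our results have limitations. They assume exact arithmetic, and the rate $c$ depends on the data and the run, so a fixed iteration cap may stop short of the limit. Plain IRLS can fail, and we describe only its successful runs. We give no general formula for the vertex selected by a given starting value. The coverage of IF-LOO and bootstrap intervals under frequent separation, with a default starting value, remains open.

## Appendix A: Proof of Theorem 1

### A.1 Conditions and Notation

We assume that $S\neq\emptyset$, that the $z_i$ span $\mathbb R^d$, and that a step rule from Section 2.2 is fixed. At a point $\beta$, write

$$
u_i=z_i^\top\beta,\quad r_i=\frac1{1+e^{u_i}},\quad w_i=w(u_i)=r_i(1-r_i),\quad y_i=\frac{r_i}{w_i}=1+e^{-u_i},\quad \xi_i=z_i^\top\Delta .
$$

Then $\nabla L=-\sum_ir_iz_i$, the Hessian is $H=\sum_iw_iz_iz_i^\top$, and

$$
\Delta=\arg\min_x\sum_iw_i(y_i-z_i^\top x)^2,\qquad \delta^2:=-\nabla L^\top\Delta=\sum_iw_i\xi_i^2. \tag{1}
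$$

Let $\Pi_V$ denote orthogonal projection onto $V$, and put $\Pi_0=\Pi_{V_0}$. The positive constants $c$ and $C$ may change from line to line, but never depend on $t$.

### A.2 Preliminaries

We use the standard decomposition into separated and unseparated observations (Geyer, 2009; Ji and Telgarsky, 2019). Let $L_0$ be the part of $L$ contributed by $i\notin S$. It depends only on $\Pi_0\beta$ and has a positive definite Hessian on $V_0$.

The function $L_0$ is also coercive on $V_0$. Otherwise some nonzero $h\in V_0$ would have $z_i^\top h\ge0$ for all $i\notin S$, with at least one strict inequality. Adding to $h$ a large multiple of a point of $\mathcal P$ would then contradict the definition of $S$.

Let $\beta^\circ$ be the minimizer of $L_0$ on $V_0$, and put

$$
\rho(\beta)=\|\Pi_0\beta-\beta^\circ\|,\qquad f(\beta)=\sum_{j\in S}e^{-u_j}.
$$

Then $L^*=L_0(\beta^\circ)$, and $L(\beta)\to L^*$ if and only if $\rho(\beta)\to0$ and $f(\beta)\to0$.

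In the next two lemmas, $\zeta_1,\dots,\zeta_m$ are fixed vectors spanning a Euclidean space, and $\omega_1,\dots,\omega_m$ are arbitrary positive weights. The first lemma is classical. It follows from Cramer's rule and the Cauchy–Binet formula (see Ben-Tal and Teboulle, 1990).

**Lemma 1.** *For a basis $B\subseteq\{1,\dots,m\}$, let $Z_B$ have rows $\zeta_j^\top$, $j\in B$. Then*

$$
\arg\min_h\sum_j\omega_j(a_j-\zeta_j^\top h)^2=\sum_B\nu_BZ_B^{-1}a_B,\qquad \nu_B\propto\det(Z_B)^2\prod_{j\in B}\omega_j,\quad\sum_B\nu_B=1 .
$$

*In particular, the minimizer has norm at most $C\|a\|$. Multiplying the weights by factors $1+O(\eta)$, with $\eta\to0$, changes it by $O(\eta\|a\|)$. Both bounds are uniform in the weights.*

**Lemma 2.** *Let $h^*$ minimize $\sum_j\omega_j(1-\zeta_j^\top h)^2$, and put $D=\sum_j\omega_j(\zeta_j^\top h^*)^2$. There is a constant $C$, independent of the weights, such that*

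$$
\sum_j\omega_j-\inf_h\sum_j\omega_je^{-\zeta_j^\top h}\le CD .
$$

*Proof.* Put $p_j=\omega_j(1-\zeta_j^\top h^*)$. The normal equations give $\sum_jp_j\zeta_j=0$, and Lemma 1 gives $|p_j|\le C\omega_j$. If $p_j<0$, then $\zeta_j^\top h^*>1$, so $|p_j|\le\omega_j(\zeta_j^\top h^*)^2$. Hence the negative parts of the $p_j$ sum to at most $D$.

Hoffman's (1952) theorem states that the distance from a point to a nonempty polyhedron $\{q:Mq\le a\}$ is at most a constant times the point's violation of the inequalities. The constant depends only on $M$. Apply this to the system

$$
\sum_jq_j\zeta_j=0,\qquad 0\le q_j\le\max(p_j,0),
$$

which has the solution $q=0$. We obtain a solution with $\|q-p\|_1\le CD$. Since $|q_j-p_j|\le|p_j|\le C\omega_j$,

$$
\sum_j\frac{(q_j-\omega_j)^2}{\omega_j}\le2D+2\sum_j\frac{(q_j-p_j)^2}{\omega_j}\le CD .
$$

For $q>0$ and real $s$, the inequalities $e^x\ge1+x$ and $\log x\le x-1$ give

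$$
\omega e^{-s}\ge q\{1-s-\log(q/\omega)\}\ge\omega-(q-\omega)^2/\omega-qs .
$$

The outer inequality also holds for $q=0$. Sum it over $j$ with $s=\zeta_j^\top h$, and use $\sum_jq_j\zeta_j=0$. ∎

**Lemma 3.** *Fix an affine subspace $\mathcal F\subseteq\mathbb R^d$ and a number $\gamma$. For all small enough $\varepsilon>0$ and every index set $J$, the following holds. If some $x\in\mathcal F$ has $|z_j^\top x-\gamma|\le3\varepsilon$ for all $j\in J$, then some $x_J\in\mathcal F$ has $z_j^\top x_J=\gamma$ for all $j\in J$.*

*Proof.* The image of $\mathcal F$ in $\mathbb R^J$ is closed, and there are finitely many sets $J$. ∎

For given $\mathcal F$ and $\gamma$, we fix one $x_J$ for each solvable $J$. These vectors form a finite, hence bounded, set.

### A.3 Proof

#### A.3.1 Part (a)

The values $L(\beta_t)$ do not increase, so the $y_i$ stay bounded. By Lemma 1, so do the $\xi_i$. Since $|w'|\le w$, Taylor's theorem gives

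$$
L(\beta_t+\alpha\Delta)\le L(\beta_t)-\alpha\delta_t^2+C\alpha^2\delta_t^2\qquad(0\le\alpha\le1).
$$

Thus $\alpha_t$ is bounded below. Because $\kappa>0$, it follows that $\sum_t\delta_t^2<\infty$. As $H$ is bounded above, $\nabla L(\beta_t)\to0$.

For $v\in\mathcal P$ we have $-v^\top\nabla L\ge\sum_{j\in S}r_j$, so $f(\beta_t)\to0$. Then $\nabla L_0(\beta_t)\to0$. Strict convexity and coercivity of $L_0$ on $V_0$ give $\rho(\beta_t)\to0$.

#### A.3.2 One step near the infimum

**Lemma 4.** *When $L(\beta)$ is close enough to $L^*$, the step $\Delta$ is bounded, the full step is accepted, and*

$$
\rho(\beta+\Delta)\le C\{\rho(\beta)^2+f(\beta)\},\qquad\|\Pi_0\Delta\|\le C\{\rho(\beta)+f(\beta)\}. \tag{2}
$$

*Moreover, $f(\beta+\Delta)/f(\beta)\to e^{-1}$ as $L(\beta)\to L^*$.*

*Proof.* Boundedness follows from Lemma 1. In the equation $H\Delta=-\nabla L$, the terms from $S$ are $O(f)$. Expanding the other terms around $\beta^\circ$ gives

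$$
\Pi_0\Delta=-(\Pi_0\beta-\beta^\circ)+O(\rho^2+f),
$$

which proves (2).

Let $m=\min_{j\in S}u_j$, which tends to infinity, and let $J=\{j\in S:u_j\le(1+\varepsilon)m\}$. The vector $x=(\beta-\Pi_0\beta)/m\in V_0^\perp$ satisfies $|z_j^\top x-1|\le\varepsilon+o(1)$ on $J$. Lemma 3 provides $x_J\in V_0^\perp$ with $z_j^\top x_J=1$ on $J$.

Compare $\Delta$ with $\Pi_0\Delta+x_J$ in (1). The two have the same fitted values outside $S$. For the second vector, the residuals are $o(1)$ on $J$ and bounded on $S\setminus J$, where the weights are at most $e^{-\varepsilon m}f$. Since $y_j\to1$ and $w_j\sim e^{-u_j}$ on $S$, we conclude that

$$
\sum_{j\in S}e^{-u_j}(1-\xi_j)^2=o(f). \tag{3}
$$

The $\xi_j$ are bounded, so $f(\beta+\Delta)/f(\beta)\to e^{-1}$.

Finally, $L(\beta+\Delta)-L(\beta)=-\delta^2+\sum_iR_i$, where

$$
R_i=\xi_i^2\int_0^1(1-s)\,w(u_i+s\xi_i)\,ds .
$$

For $i\notin S$ we have $\xi_i\to0$, so $R_i=\{\frac12+o(1)\}w_i\xi_i^2$. By (3), $\sum_SR_j=\{e^{-1}+o(1)\}f$ and $\sum_Sw_j\xi_j^2=\{1+o(1)\}f$. Hence $\sum_iR_i\le\{\frac12+o(1)\}\delta^2$, and the full step is accepted. ∎

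#### A.3.3 Part (b)

Fix a successful run. By Lemma 4, its steps are eventually full and $f(\beta_t)=e^{-t+o(t)}$. For large $t$, (2) gives

$$
\rho(\beta_{t+1})\le\tfrac14\rho(\beta_t)+Cf(\beta_t), \tag{4}
$$

so $\rho(\beta_t)=O(e^{-ct})$.

Call a subspace $V\supseteq V_0$ *settled* if

$$
\Pi_V\beta_t=tv_V+b_V+O(e^{-ct})
$$

for some $v_V,b_V\in V$. We have just shown that $V_0$ is settled, with $v_{V_0}=0$. The next lemma enlarges a settled subspace by one dimension.

**Lemma 5.** *Let $V\ne\mathbb R^d$ be settled. Then there are $z_j\notin V$ and $\gamma\ge1$ such that $z_j^\top\beta_t-\gamma t$ converges exponentially fast. The number $\gamma$ lies in a finite set determined by the data, $V$ and $v_V$.*

*Proof.* Let $I=\{j:z_j\notin V\}\subseteq S$ and $\mathcal F=v_V+V^\perp$. The vectors $\zeta_j=\Pi_{V^\perp}z_j$, $j\in I$, span $V^\perp$. At time $t$, define

$$
\omega_j=e^{-z_j^\top\beta_t},\qquad F_t=\sum_{j\in I}\omega_j,\qquad m_t=-\log F_t,\qquad\|a\|_t^2=\frac1{F_t}\sum_{j\in I}\omega_ja_j^2 .
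$$

Let $Q_t$ be the orthogonal projection, in this norm, onto $\{(\zeta_j^\top h)_{j\in I}:h\in V^\perp\}$. The quantity $D$ of Lemma 2 is $D_t=F_t\|Q_t\mathbf 1\|_t^2$.

*Step 1: the reduced iteration.* For large $t$, $\Pi_V\Delta=v_V+O(e^{-ct})$. Given this component, the $V^\perp$ component of $\Delta$ minimizes the part of (1) indexed by $I$. On $I$ we have $y_j=1+O(e^{-ct})$ and $w_j=\omega_j\{1+O(e^{-ct})\}$. Lemma 1 therefore gives

$$
\Delta(\beta_t)=\arg\min_{x\in\mathcal F}\sum_{j\in I}\omega_j(1-z_j^\top x)^2+O(e^{-ct}). \tag{5}
$$

Call a number $\gamma$ *admissible* for $J\subseteq I$ if some $x_J\in\mathcal F$ has $z_j^\top x_J=\gamma$ for all $j\in J$. For a fixed $\varepsilon>0$, put

$$
J_t=\{j\in I:z_j^\top\beta_t\le m_t+\varepsilon t\}.
$$

Suppose a fixed $\gamma$ is admissible for $J_t$. Then $(z_j^\top x_{J_t})_{j\in I}=\gamma\mathbf 1+\eta$, where $\eta$ is bounded and vanishes on $J_t$. Hence $\|\eta\|_t\le Ce^{-\varepsilon t/2}$. The fitted values of the minimizer in (5) are $\gamma\mathbf 1+\eta+Q_t\{(1-\gamma)\mathbf 1-\eta\}$, so

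$$
\|\gamma\mathbf 1-\xi-(\gamma-1)Q_t\mathbf 1\|_t=O(e^{-ct}). \tag{6}
$$

*Step 2: $m_t/t$ converges.* For each $J$, the admissible numbers form an affine subset of $\mathbb R$. This subset is empty, a single point, or all of $\mathbb R$. Let $\Gamma$ be the finite set of single points that arise.

Fix $\gamma$, and take $\varepsilon$ as in Lemma 3. Consider a large $t$ with $|m_t/t-\gamma|\le\varepsilon$. The vector $\beta_t/t$ is within $O(1/t)$ of $\mathcal F$, and $m_t\le z_j^\top\beta_t\le m_t+\varepsilon t$ on $J_t$. By Lemma 3, $\gamma$ is admissible for $J_t$.

If $\gamma\notin\Gamma$, then every number is admissible for $J_t$, including $1$. Applying (6) with the value $1$ gives $\|\mathbf 1-\xi\|_t=O(e^{-ct})$. Hence

$$
m_{t+1}-m_t=1+o(1)\quad\text{whenever }|m_t/t-\gamma|\le\varepsilon,\qquad\text{for each fixed }\gamma\notin\Gamma. \tag{7}
$$

Suppose also that $\gamma>1$, and take $\varepsilon<(\gamma-1)/2$. By (7), $m_t/t$ decreases at all large times at which it is within $\varepsilon$ of $\gamma$. Its increments are $O(1/t)$, so it crosses $\gamma$ upward only finitely often.

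We also have $\liminf m_t/t\ge1$, since $F_t\le f(\beta_t)$. The bounded sequence $m_t/t$ therefore converges. From now on, $\gamma\ge1$ denotes its limit. By (7), $\gamma\in\Gamma\cup\{1\}$. Equation (6) holds with this $\gamma$ for all large $t$.

*Step 3: an exponential rate.* Put $G_t=e^{\gamma t}F_t$, so that $G_t=e^{o(t)}$. We claim that

$$
\|\gamma\mathbf 1-\xi\|_t=O(e^{-ct}). \tag{8}
$$

For $\gamma=1$ this is (6), so suppose $\gamma>1$. The inequality $e^x\ge1+x$ and (6) give

$$
G_{t+1}=e^{\gamma t}\sum_{j\in I}\omega_je^{\gamma-\xi_j}\ge G_t+(\gamma-1)e^{\gamma t}D_t-Ce^{-ct}.
$$

Define

$$
G_t^*=e^{\gamma t}\inf_{h\in V^\perp}\sum_{j\in I}e^{-z_j^\top(\beta_t+h)}\le G_t .
$$

Let $x$ be a limit point of the bounded sequence $\beta_t/t$. Then $x\in\mathcal F$ and $z_j^\top x\ge\gamma$ on $I$. Modulo $V^\perp$, we have $\beta_{t+1}=\beta_t+x+O(e^{-ct})$. It follows that $G_{t+1}^*\le G_t^*+Ce^{-ct}$.

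Put $E_t=G_t-G_t^*\ge0$. Lemma 2 gives $E_t\le Ce^{\gamma t}D_t$. Thus, for some $\lambda>0$,

$$
E_{t+1}\ge E_t+(\gamma-1)e^{\gamma t}D_t-Ce^{-ct}\ge(1+\lambda)E_t-Ce^{-ct}. \tag{9}
$$

Iterating gives $E_t\le(1+\lambda)^{-k}E_{t+k}+Ce^{-ct}$, uniformly in $k$. Since $E_{t+k}\le G_{t+k}=e^{o(t+k)}$, letting $k\to\infty$ shows that $E_t=O(e^{-ct})$.

The first inequality in (9) now gives $e^{\gamma t}D_t=O(e^{-ct})$. Dividing by $G_t$ yields $\|Q_t\mathbf 1\|_t=O(e^{-ct})$, and (6) proves (8).

*Step 4: conclusion.* Let $g_j(t)=e^{\gamma t-z_j^\top\beta_t}$ for $j\in I$. By (8) and the Cauchy–Schwarz inequality,

$$
\sum_{j\in I}|g_j(t+1)-g_j(t)|\le CG_t\|\gamma\mathbf 1-\xi\|_t=O(e^{-ct}).
$$

So every $g_j(t)$ converges exponentially fast. The limits cannot all be zero, because $\sum_jg_j(t)=G_t=e^{o(t)}$. Choose $j$ with a positive limit and take logarithms. ∎

By Lemma 5, $V+\operatorname{span}\{z_j\}$ is settled. After at most $d$ applications, $\mathbb R^d$ is settled, which is the expansion in part (b). Each application has finitely many possible outcomes $(j,\gamma)$, so $v$ lies in a finite set determined by the data.

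Since $\Pi_0\beta_t$ converges and $f(\beta_t)=e^{-t+o(t)}$, we have $v\in\mathcal P$ and $\min_{j\in S}z_j^\top v=1$. The expansion then gives $f(\beta_t)\sim Ce^{-t}$, and (4) gives $\rho(\beta_t)=O(e^{-t})$. Therefore

$$
L(\beta_t)-L^*=\{1+o(1)\}f(\beta_t)+O\{\rho(\beta_t)^2\}\sim Ce^{-t}.
$$

#### A.3.4 Part (c)

We use a stable-manifold argument of the kind that Lee et al. (2019) apply to saddle points. Fix one of the finitely many possible directions $v$, and suppose it is not a vertex. Write

$$
N_\alpha(\beta)=\beta+\alpha\Delta(\beta),\qquad\Phi_t(b)=N_1(tv+b)-(t+1)v .
$$

For a successful run with direction $v$, the offsets $b_t=\beta_t-tv$ converge and eventually satisfy $b_{t+1}=\Phi_t(b_t)$.

*Step 1: the limiting map.* Put $\gamma_i=z_i^\top v\ge0$. At $\beta=tv+b$,

$$
w_i=e^{-t\gamma_i}\frac{e^{-z_i^\top b}}{(1+e^{-t\gamma_i}e^{-z_i^\top b})^2},\qquad y_i=1+e^{-t\gamma_i}e^{-z_i^\top b}.
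$$

Insert these in Lemma 1. The coefficient $\nu_B$ tends to zero unless $B$ is a *minimal basis*, meaning one that minimizes $\sum_{i\in B}\gamma_i$. The same formula shows that $\Phi_t$ and its derivative converge locally uniformly to a smooth map $\Phi$ and its derivative. In particular, the limit of $b_t$ is a fixed point of $\Phi$.

*Step 2: every fixed point is unstable.* Let $\bar\gamma$ be the least number for which $\{z_i:\gamma_i\le\bar\gamma\}$ spans $\mathbb R^d$. Since $v$ is not a vertex, $\bar\gamma>1$. By basis exchange, every index in a minimal basis has $\gamma_i\le\bar\gamma$. Choose $h\ne0$ orthogonal to all $z_i$ with $\gamma_i<\bar\gamma$.

Differentiating $H\Delta=\sum_ir_iz_i$ and using $w'(u)=-w(u)\tanh(u/2)$ gives

$$
DN_1(\beta)h=-H^{-1}\sum_iw'(u_i)\,\xi_i\,(z_i^\top h)\,z_i=H^{-1}\sum_iw_i\{\tanh(u_i/2)\,\xi_i\,z_i^\top h\}\,z_i. \tag{10}
$$

This is the weighted least squares fit to the responses in braces.

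Let $b$ be a fixed point of $\Phi$, and take $\beta=tv+b$ with $t\to\infty$. Then $\xi_i\to\gamma_i$, so the responses are bounded. On every minimal basis they converge to $\bar\gamma z_i^\top h$. Lemma 1 gives $D\Phi(b)h=\bar\gamma h$.

*Step 3: orbits that stay near a fixed point form a null set.* Write $\mathbb R^d=E^u\oplus E^c$, the invariant subspaces of $D\Phi(b)$ for eigenvalues of modulus greater than $1$ and at most $1$, respectively. By Step 2, $E^u\ne\{0\}$. Choose norms and numbers $\lambda_u>\lambda_c>1$ such that $D\Phi(b)$ expands $E^u$ by at least $\lambda_u$ and has norm at most $\lambda_c$ on $E^c$. Give $\mathbb R^d$ the maximum of the two norms.

Fix $0<\eta<(\lambda_u-\lambda_c)/2$. On a small open ball around $b$, we have $\|D\Phi_t-D\Phi(b)\|\le\eta$ for all large $t$. Consider two orbits that remain in this ball from a large time $T$ onward, and let $x$ be their difference. If $\|x^u\|>\|x^c\|$ at time $T$, this inequality persists, and $\|x^u\|$ grows by a factor of at least $\lambda_u-\eta>1$ at each step. That is impossible in a ball.

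The time-$T$ positions of such orbits therefore lie on a Lipschitz graph over a subset of $E^c$, which is a null set. Countably many of these balls cover the fixed points of $\Phi$.

*Step 4: pulling back to the starting value.* There are countably many times $T$ and finite sequences of step lengths. It remains to show that the preimage of a null set under each $N_\alpha$, $0<\alpha\le1$, is null. As $N_\alpha$ is real analytic, it suffices to show that $\det DN_\alpha$ is not identically zero. This determinant extends meromorphically to $\mathbb C^d$, so we may check it there.

Choose $\beta^*\in\mathbb C^d$ with $z_i^\top\beta^*=\pi\sqrt{-1}$ on some basis, and let $J=\{i:e^{z_i^\top\beta^*}=-1\}$. Choose a real $x$ with $x_i:=z_i^\top x\ne0$ on $J$. The matrix $\Sigma=\sum_{i\in J}z_iz_i^\top/x_i^2$ is positive definite. At $\beta^*+\varepsilon x$, as $\varepsilon\to0$, each $i\in J$ has

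$$
r_i=-(\varepsilon x_i)^{-1}+O(1),\qquad w_i=-(\varepsilon x_i)^{-2}+O(1),\qquad w'(u_i)=2(\varepsilon x_i)^{-3}+O(1).
$$

These quantities are bounded for $i\notin J$. Hence $H=-\varepsilon^{-2}\Sigma+O(1)$ and $\Delta=\varepsilon x+O(\varepsilon^2)$. By (10), $DN_1$ tends to twice the identity, so $\det DN_\alpha\to(1+\alpha)^d\ne0$. This proves part (c).

#### A.3.5 Part (d)

We prove a stronger statement, which is also needed for the corollaries.

**Lemma 6.** *Let $v$ be a vertex of $\mathcal P$, let $b_0\in V_0^\perp$, and let $\eta>0$. There is $\eta'>0$ such that the following holds for all large $T$. Every starting value within $\eta'$ of $\beta^\circ+b_0+Tv$ gives a successful run with direction $v$, whose offset $b$ is within $\eta$ of $\beta^\circ+b_0+Tv$.*

*Proof.* We may assume $\eta$ is small. Consider $\beta=\beta^\circ+b_0+sv+a$, with $\|a\|\le\eta$ and $s$ large. Then $\rho=\|\Pi_0a\|$ and $f\le Ce^{-s}$. Lemma 4 applies and gives $\Pi_0\Delta=O(\rho+e^{-s})$.

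The $V_0^\perp$ component of $\Delta$ is the weighted regression of $y_j-z_j^\top\Pi_0\Delta$ on $\zeta_j=\Pi_{V_0^\perp}z_j$, over $j\in S$. These responses are bounded. On $J=\{j:z_j^\top v=1\}$ they equal $\zeta_j^\top v+O(\rho+e^{-s})$. Since $v$ is a vertex, $\{\zeta_j:j\in J\}$ spans $V_0^\perp$. Every basis not contained in $J$ therefore has $\nu_B=O(e^{-cs})$ in Lemma 1. Thus

$$
\|\Delta-v\|\le C(\rho+e^{-cs}).
$$

Put $a_t=\beta_t-\beta^\circ-b_0-(T+t)v$ and $\rho_t=\|\Pi_0a_t\|$. As long as $\|a_t\|\le\eta$, the step is full and

$$
\rho_{t+1}\le\tfrac12\rho_t+Ce^{-(T+t)},\qquad\|a_{t+1}-a_t\|\le C\{\rho_t+e^{-c(T+t)}\}.
$$

Summing, the total movement of $a_t$ is at most $C(\eta'+e^{-cT})$. For small $\eta'$ and large $T$, induction shows that $\|a_t\|\le\eta$ for all $t$. Hence $a_t$ converges and $\rho_t\to0$. ∎

This proves part (d) and completes the proof of Theorem 1.

## Appendix B: Proofs of the Corollaries and Propositions

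### B.1 Corollaries 1 and 2

The limits in Corollary 1 follow from Theorem 1(b). If $x\in V_0$, then $x^\top\beta_t\to x^\top\beta^\circ$ on every successful run. If $x^\top v$ has one strict sign at all vertices, Theorem 1(c) gives a common limit for almost all starting values of successful runs.

Suppose neither condition holds. If two vertices give opposite strict signs, Theorem 1(d) gives open sets of starting values with limits $0$ and $1$. Otherwise $x^\top v=0$ at some vertex. Since $x\notin V_0$, there is $b_0\in V_0^\perp$ with $x^\top b_0=1$. Applying Lemma 6 with $b_0$ and with $-b_0$ gives two open sets with different limits. This proves Corollary 1.

For Corollary 2, choose $d$ linearly independent vectors $z_j$ with $z_j^\top v=1$. Deleting any other participant $i$ leaves completely separated data for which $v$ is still a vertex. Here $V_0=\{0\}$ and $\beta_T=b+Tv+o(1)$, so Lemma 6 applies to the reduced data with $b_0=b$. The resulting run has direction $v$. Since $z_i^\top v\ge1$, the held-out residual tends to zero. ∎

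### B.2 Proposition 1

Index the four groups by $k$. Let $n_k$ be their sizes and $W_k=n_kw(u_k)$. The attainable vectors $(u_1,\dots,u_4)$ are those with $a^\top u=0$, where $a=(3,3,-1,-1)^\top$. By (1),

$$
\xi_k=y_k-\lambda a_k/W_k,\qquad\lambda=\frac{a^\top y}{\sum_ka_k^2/W_k}. \tag{11}
$$

If $u_3,u_4\ge0$, then $a^\top y>6-4>0$. So $\lambda>0$ and $\xi_3,\xi_4>1$, and the inequalities $u_3,u_4\ge0$ persist.

*Identifying the direction.* Consider a successful run that enters this region, and let $\gamma_k=z_k^\top v=\lim\xi_k$. For $k=1,2$ we have $\xi_k<y_k\to1$, so $\gamma_1=\gamma_2=1$. Hence $\gamma_3+\gamma_4=6$. Also, (11) gives

$$
\xi_3-y_3=(W_4/W_3)(\xi_4-y_4).
$$

If $W_4/W_3$ stays below a constant less than $1$, this forces $\gamma_3<\gamma_4$. Then $W_4/W_3\to0$, so $\gamma_3=1$. In the coordinates (intercept, $A$, $X$), the direction is $v=(0,-2,1)^\top$. Symmetrically, if $W_3/W_4$ stays below a constant less than $1$, then $v=(0,2,1)^\top$.

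*Part (a).* The region $0\le u_3\le u_4$ contains the starting value. In this region $W_4/W_3\le n_4/n_3<1$. The region is invariant by (11), because $u+\alpha e^{-u}$ is nondecreasing on $[0,\infty)$ for $\alpha\le1$. Hence $v=(0,-2,1)^\top$. After any one deletion, all groups remain nonempty and $n_3>n_4$, so every leave-one-out run has the same direction.

All held-out residuals vanish in the limit. The predicted contrast is $-1$ in group 1 and $0$ elsewhere. Thus $\widehat\theta=-5/200$ and $\sum_i\widehat\varphi_i^{\,2}=5(1-5/200)=4.875$.

*Part (b).* The event proportion is $0.28$. At the intercept-only fit, $L>118$ and $\delta^2\le\sum_iw_iy_i^2=200$. By (11), a full step gives, to three decimals,

$$
(u_1,u_2,u_3,u_4)=(-0.450,\ 2.171,\ 2.728,\ 2.438).
$$

At this point $L<23$, so the full step is accepted.

Put $\Psi=u_3-u_4-2e^{-u_4}$, which exceeds $0.11$ after this step. Whenever $\Psi>0.11$,

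$$
\log(W_4/W_3)\ge\Psi-\log(51/49)>0.06 .
$$

By (11), a step of length $\alpha$ then lowers $u_3-u_4$ by at most $\alpha e^{-u_4}$ and raises $u_4$ by at least $\alpha$. Since $\alpha+2e^{-\alpha}\le2$ on $[0,1]$, $\Psi$ never decreases. Therefore $v=(0,2,1)^\top$.

The predicted contrast is $1$ in group 2 and $0$ elsewhere, so $\widehat\theta=95/200$. Every participant has a duplicate, so all held-out residuals vanish in the limit and $|\widehat\varphi_i|\le1.475$. The Wald statistic is at least $0.475\sqrt{200}/1.475>4.5$. ∎

### B.3 Proposition 2

The probability that $Y_i\ne\mathbf 1\{U_i>0\}$ for some $i$ is at most $n\,\mathbb Ee^{-n^2|U|}\le1/n$. Divide the participants into $4K$ cells by stratum, arm and the sign of $U$. By Chernoff's bound, with probability tending to one, all cell sizes are $\{1+o(1)\}n/(4K)$ uniformly. On these events, the full data and all leave-one-out data sets have full rank and are completely separated.

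*A vertex with a positive effect.* Within a stratum, let $p_0$ and $p_1$ be the smallest positive scores in the control and treated arms. Let $-q_0$ and $-q_1$ be the largest negative scores. Dropping the stratum subscript, the constraints of $\mathcal P$ reduce to

$$
a+sp_0\ge1,\qquad a-sq_0\le-1,\qquad a+\tau+sp_1\ge1,\qquad a+\tau-sq_1\le-1 .
$$

Indeed, the first two imply $s\ge2/(p_0+q_0)>0$, so these four imply all the others.

Impose equality in the first and fourth constraints in every stratum. This defines a line parametrized by $\tau$, on which $s=(2+\tau)/(p_0+q_1)$. The line lies in $\mathcal P$ for all large $\tau$. Its intersection with $\mathcal P$ is a face and a closed ray, so its endpoint is a vertex. By Theorem 1(d), an open set of starting values leads to this vertex.

Call a stratum *good* if $q_1>2(p_0+q_0)$. At our vertex, the control participant with score $-q_0$ in a good stratum has treated linear predictor

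$$
a+\tau-sq_0=-1+s(q_1-q_0)>0 .
$$

That participant's predicted contrast converges to $1$. If any stratum is good, then $\tau>0$ and all limiting contrasts are nonnegative. So $n\widehat\theta$ is at least the number of good strata.

Given the cell sizes, the strata are independent. Within each, the four minima $p_0,p_1,q_0,q_1$, multiplied by $n/(4K)$, converge in distribution to independent standard exponential variables. The conditional probability that a stratum is good thus tends uniformly to $(1/3)^2=1/9$. Hence $n\widehat\theta\ge K/10$ with probability tending to one.

*The variance.* Call participant $i$ *shielded* if both arms are represented among participants with the same stratum, the same sign of $U$, and smaller $|U|$. For such a participant, both predicted outcomes converge to $Y_i$ in any successful run, with or without $i$. This follows from Theorem 1(b), since every feasible direction has positive slopes.

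Let $R$ be the number of unshielded participants. In each of the $2K$ stratum-sign groups, their number is at most the number of fair coin tosses needed to see both sides, which has mean $3$. Thus $\mathbb ER\le6K$.

Since $\pi_0=1/2$,

$$
\widehat\varphi_i+\widehat\theta=(2A_i-1)\{2Y_i-\widehat\mu_{-i}(1,\mathbf X_i)-\widehat\mu_{-i}(0,\mathbf X_i)\}.
$$

This is zero for shielded participants and at most $2$ in absolute value otherwise. Also $n|\widehat\theta|\le R\le n$. Therefore

$$
\sum_i\widehat\varphi_i^{\,2}\le8R+2R^2/n\le10R .
$$

With probability tending to one, the Wald statistic is at least $K/(10\sqrt{10R})$, whichever successful leave-one-out runs are used. This bound tends to infinity in probability. Exchanging the arms gives a second vertex at which the statistic tends to $-\infty$. ∎
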